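\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\NE}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{On the convergence of payoff-based Logit learning\\ to pure equilibria in traffic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the payoff-based learning procedure of Cominetti, Melo and Sorin on parallel routes, for any number of drivers and routes and arbitrary increasing travel times without ties. We prove that the procedure selects pure Nash equilibria when the Logit parameters are all of the same large order $\beta$. With a small constant step $\alpha$, the long run fraction of days on which the drivers' estimates are far from a pure equilibrium is $\exp(-\Omega(\beta/\alpha))$. With the square summable steps $(1+n/n_0)^{-\nu}$ and $n_0$ large, the process converges with probability at least $1-1/n_0$ to a rest point close to a pure equilibrium. With an explicit logarithmic schedule for $\alpha$ and $\beta$, which does not depend on the game, it converges almost surely to an exact pure equilibrium. The same conclusions hold for common interest games without ties. For the traffic game we also find all the stable rest points of the mean field dynamics when $\beta$ is large.
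\end{abstract}

\section{Introduction}

The equilibrium models of Wardrop \cite{war} and Rosenthal \cite{ros} predict how drivers are spread over the routes of a network, but not how this distribution comes about. The difficulty is that a commuter knows very little. She ignores the congestion functions and the choices of the others, and each day she learns a single number, the duration of her own trip.

Several procedures reach an equilibrium of a congestion game with so little information. Some keep a benchmark action and test it against occasional experiments \cite{myas,py}. Others divide each observation by the probability of the chosen action, and feed the result to exponential weights \cite{hcm} or, for two players, to a smooth best response \cite{lc}. See \cite{mkf} for a recent gradient method. These devices make it possible to exploit the potential of the game.

The procedure of Cominetti, Melo and Sorin \cite{cms} uses no such device. Driver $i$ holds an estimate $x^{ir}$ of the travel time of each route $r$ and draws her route with Logit probabilities $\pi^{ir}$. On day $n$ she moves the estimate of the chosen route by a fraction $\alpha_n$ towards the time that she observed. In machine learning this rule is known as independent Q-learning with Boltzmann exploration, in its version without states or discounting \cite{cb}. Its mean field dynamics are
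\begin{equation}\label{mf}
\dot x^{ir}=\pi^{ir}(x^i)\,\big(C^{ir}(x)-x^{ir}\big),
\end{equation}
where $C^{ir}(x)$ is the expected travel time of driver $i$ on route $r$.

Does this rule lead the drivers to an equilibrium? On parallel routes, almost sure convergence was proved in \cite{cms} for small Logit parameters, and Bravo \cite{bravo} obtained results of the same kind for a variant of the rule. In that regime the choices remain very noisy. To approach a Nash equilibrium of the traffic game itself the parameters must be large. Dumett and Cominetti \cite{dc} analyzed \eqref{mf} for all parameter values with two drivers and two routes. For larger games they reported simulations in which the drivers settle into clusters of stable sizes, and they left the general case open.

In this paper we give a positive answer for any number of drivers and parallel routes, and for arbitrary increasing travel times without ties. We assume that the Logit parameters lie between $\beta$ and a fixed multiple of $\beta$, and that the initial estimates are arbitrary within a fixed bounded range. We prove the following.
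\begin{itemize}
\item For every large $\beta$ and every small constant step $\alpha$, with no relation imposed between them, the estimates are close to a pure Nash equilibrium on all but a fraction $\exp(-\Omega(\beta/\alpha))$ of the days (Theorem \ref{Tconst}).
\item For every large $\beta$ and the steps $\alpha_n=(1+n/n_0)^{-\nu}$, with $\frac12<\nu\le1$ and $n_0$ large, the estimates converge with probability at least $1-1/n_0$ to a rest point close to a pure equilibrium (Theorem \ref{Trm}).
\item If $\alpha_n$ decreases and $\beta_n$ increases according to one explicit logarithmic schedule, then estimates and choice probabilities converge almost surely to those of a pure equilibrium (Theorem \ref{Tlog}).
\end{itemize}
These statements also hold when each driver has her own set of routes. They hold as well for common interest games without ties, where Claus and Boutilier \cite{cb} argued informally for convergence under decreasing exploration.

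We do not determine the global behavior of \eqref{mf}. Instead we work with the stochastic process, and compare the probabilities of entering and leaving an equilibrium as in the theory of stochastic stability \cite{young,ellison} and of simulated annealing \cite{hajek}. To leave a pure equilibrium the drivers must make of the order of $1/\alpha$ mistakes, each of probability $e^{-\Omega(\beta)}$. The main step is to show that, from any state, a pure equilibrium is reached with the much larger probability $\exp(-o(\beta/\alpha))$. An improvement path cannot simply be imposed. A driver with an outdated estimate will move to a slower route and thereby disturb the estimates of the others, and preventing this is as unlikely as leaving an equilibrium. We therefore build a potential that accounts for both the loads and the optimism of the estimates.

The potential draws on three earlier ideas. Lexicographic potentials are standard on parallel routes \cite{ekm}. That a greedy learner gradually uses up her optimism goes back to Sarin and Vahid \cite{sv}. Closest to our work, Xu and Zhao \cite{xz} order the inflated Q-values lexicographically to prove that the Nash equilibrium is stochastically stable in two-player Bertrand games. They treat $\eps$-greedy exploration on a finite grid of values, and explicitly leave aside the Logit rule, under which the probability of an experiment depends on the state. For the Logit rule, stochastic stability was studied by Dolgopolov \cite{dol} in the prisoner's dilemma, where the selected outcome need not be an equilibrium.

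The model is described in \S\ref{sec2}. In \S\ref{sec3} we identify the stable rest points of \eqref{mf} for large $\beta$, which accounts for the clusters of \cite{dc} in this regime, and we bound the probability of leaving an equilibrium. The core of the paper is \S\ref{sec4}, where we construct the potential and bound the time needed to reach an equilibrium. The convergence theorems follow in \S\ref{sec5}.

\section{The traffic game and the learning process}\label{sec2}

Let $I=\{1,\ldots,N\}$ be the drivers and $R=\{1,\ldots,M\}$ the routes, with $N,M\ge2$. The travel time on route $r$ when it carries $u$ drivers is $C^r_u$, where $C^r_1<\cdots<C^r_N$. We assume throughout that there are {\em no ties}, meaning that the $K=NM$ numbers $C^r_u$ are pairwise distinct. We list them as $\lambda_1<\cdots<\lambda_K$ and set
$$g=\min_k\,(\lambda_{k+1}-\lambda_k).$$

For a profile $s=(s^i)_{i\in I}\in R^N$, let $c^{ir}(s)$ be the travel time of driver $i$ if she takes route $r$ while the others follow $s$. We write $c^i(s)=c^{is^i}(s)$ and $c(s)=(c^{ir}(s))_{i,r}$. A route $r\ne s^i$ is {\em better} for $i$ at $s$ if $c^{ir}(s)<c^i(s)$, and {\em worse} otherwise. In both cases the two times differ by at least $g$. The set $\NE$ of pure Nash equilibria consists of the profiles at which nobody has a better route.

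We regard a pair $(r,u)$ as a {\em slot} of cost $C^r_u$, which is occupied when route $r$ carries at least $u$ drivers. Then $s\in\NE$ if and only if the occupied slots are the $N$ cheapest ones. Indeed, if some vacant slot is cheaper than an occupied one, then the cheapest vacant slot and the dearest occupied slot lie on different routes, and a driver gains by moving from the latter to the former. The converse is clear. Hence all pure equilibria have the same loads, which we denote by $u^r_*$.

The state on day $n\ge0$ is the vector of estimates $x_n=(x^{ir}_n)_{i,r}$. Given the past, the drivers choose their routes independently, and $i$ chooses $r$ with probability
\begin{equation}\label{logit}
\pi^{ir}_n=\frac{\exp(-\kappa_i\beta_n x^{ir}_n)}{\sum_{r'\in R}\exp(-\kappa_i\beta_n x^{ir'}_n)}.
\end{equation}
The constants $\kappa_i\in[1,\kappa]$ allow for different sensitivities. If $s_n$ is the resulting profile and $Y^{ir}_n=\one_{\{s^i_n=r\}}$, the estimates become
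\begin{equation}\label{proc}
x^{ir}_{n+1}=x^{ir}_n+\alpha_nY^{ir}_n\big(c^{ir}(s_n)-x^{ir}_n\big).
\end{equation}
The sequences $\alpha_n\in(0,1]$ and $\beta_n>0$ are deterministic, with $\alpha_n$ non-increasing and $\beta_n$ non-decreasing. In \cite{cms,dc} the sequence $\beta_n$ is constant.

We suppose that the travel times and the initial estimates lie in $[0,1]$, so that $x_n$ stays in $X=[0,1]^{NM}$. Any other bounded range is contained in an interval of length at least one, and rescaling that interval to $[0,1]$ just multiplies the $\kappa_i$ by its length. All thresholds below may depend on the game and on $\kappa$, but never on $x_0\in X$. With $\|\cdot\|$ the supremum norm, let
$$B_\rho(s)=\{x\in X:\|x-c(s)\|\le\rho\},\qquad B_\rho=\bigcup_{s\in\NE}B_\rho(s).$$
We say that $s$ is {\em $\gamma$-preferred} at $x$ if $x^{ir}\ge x^{is^i}+\gamma$ for all $i$ and all $r\ne s^i$. In that case a profile other than $s$ is played with probability at most $Ke^{-\beta_n\gamma}$. An equilibrium $s\in\NE$ is $\frac g2$-preferred on all of $B_{g/4}(s)$, and in particular these sets are pairwise disjoint.

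When $\beta_n\equiv\beta$, the mean field of \eqref{proc} is \eqref{mf}, with $C^{ir}(x)$ the expectation of $c^{ir}$ under the Logit probabilities at $x$. We need only one fact from stochastic approximation \cite[Propositions 4.1, 4.2 and Theorem 5.7]{ben}: if $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then almost surely the limit points of $x_n$ form a nonempty compact set which is invariant, that is, mapped onto itself by the flow of \eqref{mf}.

\section{Stability of the pure equilibria}\label{sec3}

\subsection{The stable rest points of \eqref{mf}}

By \cite[Lemma 1]{dc}, the Jacobian $J$ of \eqref{mf} at a rest point has entries
\begin{equation}\label{jac}
J_{ir,ir'}=-\pi^{ir}\one_{\{r=r'\}},\qquad
J_{ir,jr'}=\kappa_j\beta\,\pi^{ir}\pi^{jr}\big(\pi^{jr'}-\one_{\{r=r'\}}\big)\Lambda^r_{ij}\quad(j\ne i),
\end{equation}
where $\Lambda^r_{ij}$ is an average of the increments $C^r_{u+1}-C^r_u$. Thus $\Lambda^r_{ij}\ge g$ and $\operatorname{trace}J=-N$. For large $\beta$ the traces of $J$ and $J^2$ are enough to rule out all the rest points that are far from a pure equilibrium.

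\begin{theorem}\label{Trest}
The following hold for all sufficiently large $\beta$.
\begin{itemize}
\item[(a)] For each $s\in\NE$ the set $B_{g/4}(s)$ contains exactly one rest point $x_\beta(s)$. It is linearly stable, it satisfies $\|x_\beta(s)-c(s)\|\le Ke^{-\beta g/2}$, and it forms the only nonempty compact invariant subset of $B_{g/4}(s)$.
\item[(b)] At every other rest point $J$ has an eigenvalue with positive real part.
\end{itemize}
\end{theorem}

\begin{proof}
(a) On $B_{g/4}(s)$ we have $\|C(x)-c(s)\|\le Ke^{-\beta g/2}$, and the partial derivatives of the Logit probabilities are $O(\beta e^{-\beta g/2})$. Since $C$ is a polynomial in these probabilities, for large $\beta$ it maps $B_{g/4}(s)$ into itself with Lipschitz constant $\frac12$. So it has a unique fixed point $x_\beta(s)$ there, and Gershgorin's theorem applied to $J=\operatorname{diag}(\pi)(DC-\mathrm{Id})$ gives linear stability. Along an orbit in $B_{g/4}(s)$, a coordinate of $x-x_\beta(s)$ of largest modulus moves towards zero with speed at least $\frac12\pi^{ir}\|x-x_\beta(s)\|$. As $\pi^{ir}\ge e^{-\kappa\beta}/M$, the distance to $x_\beta(s)$ decays at a uniform exponential rate. This proves the last assertion.

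(b) If all the eigenvalues $z$ of $J$ satisfy $\Re z\le0$, then
$$\operatorname{trace}J^2\le\sum(\Re z)^2\le\Big(\sum\Re z\Big)^2=N^2.$$
By \eqref{jac}, every term of $\operatorname{trace}J^2=\sum J_{ir,jr'}J_{jr',ir}$ is non-negative. Keeping a single term with $r'=r$ and $j\neq i$ we get
\begin{equation}\label{overlap}
(\pi^{ir}\pi^{jr})^2(1-\pi^{ir})(1-\pi^{jr})\le\frac{N^2}{g^2\beta^2}.
\end{equation}
Suppose that such rest points exist outside $B_{g/4}$ for a sequence $\beta\to\infty$. Along a subsequence $x\to\bar x$ and $\pi\to\bar\pi$. Then $\bar x$ is the vector of expected travel times under $\bar\pi$, and each $\bar\pi^i$ is supported on the minimizers of $\bar x^i$. If a driver $i$ gave positive probability to two routes, then by \eqref{overlap} every other driver would use each of them with probability $0$ or $1$. The equality of the two expected travel times would then be a tie. Hence $\bar\pi$ is a pure equilibrium $s$ and $\bar x=c(s)$, a contradiction.
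\end{proof}

For large $\beta$ there are therefore exactly $N!/\prod_r u^r_*!$ stable rest points. When the drivers are identical, the uniqueness in (a) shows that those who share a route in $s$ have the same estimates at $x_\beta(s)$. Every stable rest point thus consists of clusters, and their sizes are always the nonzero loads $u^r_*$.

\subsection{The probability of leaving an equilibrium}

While a profile $s$ is preferred, a driver who tries route $r$ nearly always observes $c^{ir}(s)$. The next lemma bounds the effect of the exceptions. It does not require $s$ to be an equilibrium. Here and below, probabilities are conditional on the history before the starting day $m$.

\begin{lemma}\label{Lquiet}
Let $s$ be a profile, let $\gamma,\delta\in(0,1)$ and $m\le m'\le\infty$, and assume that $\alpha_m\le\delta/4$ and $Ke^{-\beta_m\gamma/2}\le\delta/2$. Let $\tau$ be the first day $n\ge m$ on which $s$ is not $\gamma$-preferred at $x_n$, and set $q^{ir}_n=\prod_{l=m}^{n-1}(1-\alpha_lY^{ir}_l)$. Then, except with probability at most $K\sum_{m\le n<m'}\exp(-\frac{\gamma\delta\beta_n}{8\alpha_n})$, we have
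\begin{equation}\label{track}
\big|x^{ir}_n-q^{ir}_nx^{ir}_m-(1-q^{ir}_n)c^{ir}(s)\big|\le\delta
\end{equation}
for all $i,r$ and all days $m\le n\le\min\{\tau,m'\}$.
\end{lemma}

\begin{proof}
Fix $i$ and $r$. Let $D_n$ be the indicator that some driver $j\ne i$ does not choose $s^j$ on day $n$, and define
$$W_m=0,\qquad W_{n+1}=W_n+\alpha_nY^{ir}_n(D_n-W_n).$$
Since $|c^{ir}(s_n)-c^{ir}(s)|\le D_n$, an induction shows that the left side of \eqref{track} is at most $W_n$. Suppose that $W_n>\delta$ for some $n\le\min\{\tau,m'\}$, and let $l$ be the last day before $n$ with $W_l\le\delta/2$. Then $W_{l+1}\le3\delta/4$, and $W_k>\delta/2$ for $l<k\le n$.

We bound the probability of this event for a given $l$. Let $t=\beta_l\gamma/(2\alpha_l)$ and consider a day $l<k<\tau$ with $W_k>\delta/2$. Given the past, $D_k$ is independent of $Y^{ir}_k$ and has mean at most $Ke^{-\beta_l\gamma}$. If $Y^{ir}_k=0$ then $W$ does not change. Given $Y^{ir}_k=1$, the expectation of $e^{t(W_{k+1}-W_k)}$ is at most
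$$e^{-t\alpha_k\delta/2}\big(1+Ke^{-\beta_l\gamma}(e^{t\alpha_k}-1)\big)\le\exp\Big(t\alpha_k\big(Ke^{-\beta_l\gamma}e^{t\alpha_l}-\tfrac\delta2\big)\Big)\le1.$$
Hence $(e^{tW_k})_{k>l}$, stopped at $\tau$ or when $W_k\le\delta/2$, is a supermartingale. By the maximal inequality, it climbs from at most $e^{3t\delta/4}$ to $e^{t\delta}$ with probability at most $e^{-t\delta/4}$. We conclude by summing over $l$, $i$ and $r$.
\end{proof}

\begin{proposition}\label{Pstay}
Let $0<\rho\le g/4$ and $\chi=g\rho/32$, and assume that $\alpha_m\le\rho/8$ and $Ke^{-\beta_mg/4}\le\rho/4$. If $s\in\NE$ and $x_m\in B_{\rho/2}(s)$, then the probability of leaving $B_\rho(s)$ by day $m'\le\infty$ is at most $K\sum_{m\le n<m'}e^{-\chi\beta_n/\alpha_n}$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{Lquiet} with $\gamma=g/2$ and $\delta=\rho/2$. Inequality \eqref{track} places $x_n$ in $B_\rho(s)$ up to and including day $\min\{\tau,m'\}$. Since $s$ is $\gamma$-preferred on that set, $\tau$ cannot occur by day $m'$.
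\end{proof}

\section{Reaching a pure equilibrium}\label{sec4}

This section depends on a small parameter $\eps>0$, from which we derive the scales
\begin{equation}\label{scales}
\eta_k=\eps^{3^k}\quad(k=1,\ldots,K),\qquad\eta=\eta_K,\qquad\zeta=\eta^9,\qquad\delta=\zeta^2.
\end{equation}
All the statements are made for $\eps$ small enough in terms of the game and $\kappa$. The constants in $O(\cdot)$ depend only on the game and $\kappa$.

\subsection{A potential for loads and estimates}

A driver who leaves her route for a worse one gives up an estimate that was too optimistic. Optimism can be regained by experimenting, but optimism below the level $\lambda_k$ can only be regained on a route with a vacant slot cheaper than $\lambda_k$. Such a route cannot be entered or left without changing the occupancy of a slot cheaper than $\lambda_k$. This suggests that we measure optimism level by level, ignore those routes, and give priority to the cheaper levels. Let
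$$A_k(s)=\{(i,r):r\ne s^i,\ c^{ir}(s)\ge\lambda_k\},$$
and let $V_k(s)$ be $1$ if the slot of cost $\lambda_k$ is vacant at $s$, and $0$ otherwise.

A {\em move} is a change from $s$ to $s'$ in which a single driver $i$ goes from $a=s^i$ to a route $b\ne a$. Its {\em exit cost} is $c^i(s)$ and its {\em entry cost} is $c^{ib}(s)$. These two costs are different. The next lemma collects what we use about the structure of the game.

\begin{lemma}\label{Lstruct}
The following properties hold.
\begin{itemize}
\item[(a)] If $(i,r)\in A_k(s)$, then $r\ne s^i$ and $\lambda_k\le\max\{c^i(s),c^{ir}(s)\}$.
\item[(b)] Consider a move with exit cost $\lambda_k$ and entry cost $\lambda_l$, and let $\mu=\min\{k,l\}$. For $h\le\mu$ the set $A_h(s)$ contains $(i,b)$, and $A_h(s')$ is obtained from it by replacing this pair with $(i,a)$. Moreover $V_h(s')=V_h(s)$ for $h<\mu$, and $V_\mu(s)-V_\mu(s')=\operatorname{sign}(k-l)$.
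\item[(c)] If a sequence of moves by drivers other than $i$ lowers $c^i$ from $\lambda_k$ to a smaller value, then one of these moves has exit cost $\lambda_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. In (b), the move vacates the slot of cost $\lambda_k$ and fills the slot of cost $\lambda_l$, which gives the claims on $V$. The numbers $c^{ir}$ of the mover do not change, and $c^{ia}=\lambda_k$ and $c^{ib}=\lambda_l$ are both at least $\lambda_\mu$. For $j\ne i$ and $r\ne s^j$, the number $c^{jr}$ is the cost of the first vacant slot of route $r$. It changes only if $r\in\{a,b\}$, and then it is at least $\lambda_\mu$ both before and after the move. In (c), let $\lambda_k=C^a_u$, where $a$ is the route of $i$. The load of $a$ must pass from $u$ to $u-1$ at some point, and that move has exit cost $C^a_u$.
\end{proof}

An estimate slows down as it approaches the travel time being observed. To compensate we measure estimates on the scale
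$$\phi(v)=\int_0^v\frac{dw}{\max\{d(w),\zeta\}},\qquad d(w)=\min_k|w-\lambda_k|.$$
On $[0,1]$ we have $1\le\phi'\le1/\zeta$ and $\phi(1)\le2K(1+\ln(1/\zeta))=O(\ln(1/\eps))$. Since $d$ is $1$-Lipschitz, $|\phi(v)-\phi(w)|\ge|v-w|/(\max\{d(v),\zeta\}+|v-w|)$, and therefore
\begin{equation}\label{close}
|\phi(v)-\phi(w)|\le\eta_1\quad\Longrightarrow\quad|v-w|\le\tfrac12\max\{d(v),\zeta\}.
\end{equation}
The potential of a profile $s$ and a state $x\in X$ is
\begin{equation}\label{psi}
\Psi(s,x)=\sum_{k=1}^K\eta_k\Big(\tfrac12\eta_kV_k(s)+\sum_{(i,r)\in A_k(s)}\big[\phi(\lambda_k)-\phi(x^{ir})\big]_+\Big).
\end{equation}
Note that it does not depend on the estimates $x^{is^i}$ of the routes in use.

\begin{lemma}\label{Lpsi}
We have $0\le\Psi\le\eps^2$, and the following properties hold.
\begin{itemize}
\item[(a)] Let $\xi\ge0$. If $\tilde x^{ir}\ge\min\{x^{ir},\max\{c^i(s),c^{ir}(s)\}\}-\xi$ for all $i$ and all $r\ne s^i$, then $\Psi(s,\tilde x)\le\Psi(s,x)+\xi/\zeta$.
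\item[(b)] If driver $i$ moves from $a$ to a better route $b$, and $x^{ia}\ge c^{ib}(s)$, then $\Psi(s,x)-\Psi(s',x)\ge\eta^2/4$.
\item[(c)] Suppose that driver $i$ moves from $a$ to any route $b$ with exit cost $\lambda_k$, and let $E=\phi(x^{ia})-\phi(x^{ib})$. If there is an index $j$ with $x^{ia}\le\lambda_j$ and $\eta_k\le E\le\eta_j$, then $\Psi(s,x)-\Psi(s',x)\ge E^2/4$.
\end{itemize}
\end{lemma}

\begin{proof}
The large bracket in \eqref{psi} lies in $[0,L]$, where $L=K\phi(1)+1\le1/(2\eps)$. Hence $\Psi\le2L\eta_1\le\eps^2$. For the same reason, the terms of index larger than any given $\mu$ add up to at most $2L\eta_\mu^3\le\eta_\mu^2/4$.

In (a), Lemma \ref{Lstruct}(a) gives $\min\{\tilde x^{ir},\lambda_k\}\ge\min\{x^{ir},\lambda_k\}-\xi$ for $(i,r)\in A_k(s)$. Each positive part in \eqref{psi} thus grows by at most $\xi/\zeta$, and $K\sum_k\eta_k\le1$.

Now consider a move with exit cost $\lambda_k$ and entry cost $\lambda_l$, and let $\mu=\min\{k,l\}$. By Lemma \ref{Lstruct}(b),
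\begin{equation}\label{drop}
\Psi(s,x)-\Psi(s',x)\ge\sum_{h\le\mu}\eta_hf_h+\tfrac12\eta_\mu^2\operatorname{sign}(k-l)-\tfrac14\eta_\mu^2,
\end{equation}
where $f_h=[\phi(\lambda_h)-\phi(x^{ib})]_+-[\phi(\lambda_h)-\phi(x^{ia})]_+$.

In case (b) we have $\mu=l<k$ and $x^{ia}\ge\lambda_l$. So $f_h\ge0$ for $h\le\mu$, and the right side of \eqref{drop} is at least $\eta_l^2/4\ge\eta^2/4$.

In case (c) we have $j\le k$ and $x^{ib}<x^{ia}\le\lambda_j$. So all the $f_h$ are non-negative and $f_j=E$. If $k<l$, the right side of \eqref{drop} is at least $\eta_jE-\frac34\eta_k^2\ge E^2/4$. If $j\le l<k$, it is at least $\eta_jE\ge E^2$. If $l<j$, it is at least $\eta_l^2/4\ge E^2/4$.
\end{proof}

\subsection{Sequential adjustment}

The {\em excess} of driver $i$ at $(s,x)$ is $e^i(s,x)=x^{is^i}-\min_rx^{ir}$. By \eqref{logit}, the profile $s$ is played on day $n$ with probability at least
\begin{equation}\label{lower}
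M^{-N}\exp\Big(-\kappa\beta_n\sum_ie^i(s,x_n)\Big).
\end{equation}
We look for sequences of profiles with small total excess, first in continuous time. A {\em plan} is a map $\sigma:[0,T]\to R^N$ which is constant on finitely many intervals, called its pieces. From a given initial state it drives the estimates according to
\begin{equation}\label{flow}
\dot y^{ir}=\one_{\{r=\sigma^i\}}\big(c^i(\sigma)-y^{ir}\big),
\end{equation}
and its {\em resistance} is $\int_0^T\sum_ie^i(\sigma(t),y(t))\,dt$. We set $T_0=\ln(1/\delta)$, so that $T_0\le1/\eta$.

\begin{lemma}\label{Lplan}
Suppose that $e^i(s,y)=0$ for all $i$. Then there is a plan with at most $\eta^{-2}$ pieces and duration $T\le\eta^{-3}$ which leads from $y$ to a state $y'$ and a final profile $s'$ such that
\begin{equation}\label{end}
|y'^{is'^i}-c^i(s')|\le\delta,\qquad y'^{ir}\ge c^i(s')-\zeta\qquad\forall\,i\in I,\ r\in R.
\end{equation}
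Moreover $\Delta=\Psi(s,y)-\Psi(s',y')$ is non-negative, and the resistance is at most $8N\Delta+N\zeta T$.
\end{lemma}

\begin{proof}
{\em Construction.} Start with $\sigma=s$. At any moment let $v^i=y^{i\sigma^i}$, $\theta^i=\min_{r\ne\sigma^i}y^{ir}$ and
$$E^i=[\phi(v^i)-\phi(\theta^i)]_+ ,$$
so that $e^i=[v^i-\theta^i]_+\le E^i$. A driver whose current travel time is $c^i(\sigma)=\lambda_k$ is called {\em due} if $v^i\le\lambda_k$ and $E^i\ge\eta_k$. If somebody is due, the due driver of smallest index moves instantly to a route with smallest estimate, and we check again who is due at the new profile. If nobody is due, we keep $\sigma$ fixed and follow \eqref{flow} until somebody becomes due. We stop when a time $T_0$ has passed and nobody is due.

On each piece, either $v^i\le c^i(\sigma)$ throughout or $v^i>c^i(\sigma)$ throughout. We call the piece {\em rising} or {\em falling} for $i$ accordingly. At all times
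\begin{equation}\label{inv}
E^i=0,\quad\mbox{or}\quad v^i\le\lambda_j\mbox{ and }E^i\le\eta_j\mbox{ for some }j.
\end{equation}
Indeed, $E^i=0$ at the start and after each move of $i$, and the moves of the others change neither $v^i$ nor $E^i$. On a rising piece with $c^i(\sigma)=\lambda_k$ we have $E^i\le\eta_k$, since $i$ is not due before the piece ends. On a falling piece neither $v^i$ nor $E^i$ increases.

By \eqref{inv} and Lemma \ref{Lpsi}(c), a move of driver $i$ with exit cost $\lambda_k$ lowers $\Psi(\sigma,y)$ by at least
\begin{equation}\label{pay}
(E^i)^2/4\ge\eta_k^2/4\ge\eta^2/4 .
\end{equation}
Between moves $\Psi$ is constant. Hence $\Delta\ge0$ and there are at most $4\eps^2\eta^{-2}$ moves, which gives the bounds on the number of pieces and on $T$. The last piece has length $T_0$, so at the end $|v^i-c^i(s')|\le\delta$. Since $E^i\le\eta_1$, \eqref{close} then gives $e^i\le\zeta/2$, and \eqref{end} follows.

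{\em Resistance.} Fix $i$ and let $t^i$ be the last time at which $E^i=0$. If $t^i<T$, then $\theta^i$ is constant after $t^i$, and at time $T$ it lies within $\delta+\zeta/2$ of $c^i(s')$. Thus $d(\theta^i)\le\zeta$, and \eqref{close} gives $e^i\le\zeta$ on $(t^i,T]$. Likewise $e^i\le\zeta$ whenever $d(v^i)\le\zeta$. At any other time with $E^i>0$ we have
$$|\dot E^i|=\frac{|c^i(\sigma)-v^i|}{d(v^i)}\ge1,\qquad\mbox{so that}\qquad e^i\le\frac12\Big|\frac{d}{dt}(E^i)^2\Big|.$$
The function $(E^i)^2$ vanishes at $0$ and at $t^i$, so half of its total variation on $[0,t^i]$ equals its total decrease $G$ on that interval. Therefore $\int_0^Te^i\,dt\le G+\zeta T$, and it remains to show that $G\le8\Delta$.

The decreases at the moves of $i$ add up to at most $4\Delta$, by \eqref{pay}. All other decreases occur on falling pieces. Group these into maximal runs of consecutive falling pieces with no move of $i$ between them. A run contributes only if $E^i>0$ at its beginning. It then follows a rising piece, with no move of $i$ at the junction. If $\lambda_k$ was the travel time of $i$ on that piece, then $E^i\le\eta_k$ and $v^i\le\lambda_k$ at the junction. So the run contributes at most $\eta_k^2$, and the moves made at the junction have brought $c^i$ below $\lambda_k$. By Lemma \ref{Lstruct}(c) and \eqref{pay}, one of these moves lowered $\Psi$ by at least $\eta_k^2/4$. Different runs have different junctions, so together they contribute at most $4\Delta$.
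\end{proof}

\subsection{One round of the learning process}

We return to the process \eqref{proc}. In this subsection $\alpha$ and $\beta$ are numbers such that, on all the days under consideration,
\begin{equation}\label{hyp}
\alpha\le\zeta^4,\qquad\beta\ge\zeta^{-4},\qquad\alpha/2\le\alpha_n\le\alpha,\qquad\beta\le\beta_n\le2\beta.
\end{equation}
In particular
\begin{equation}\label{small}
\beta+1/\alpha\le2\zeta^4\beta/\alpha.
\end{equation}
A pair $(s,x)$ is {\em admissible} if $e^i(s,x)\le3\zeta$ for all $i$. It is {\em settled} if for every driver $i$
\begin{itemize}
\item[(S1)] $|x^{is^i}-c^i(s)|\le2\delta$,
\item[(S2)] $x^{ir}\ge c^i(s)+\zeta$ for every worse route $r$,
\item[(S3)] $x^{ir}\ge c^i(s)-2\zeta$ for every better route $r$.
\end{itemize}
A round has two phases. In the first we prescribe the choices of the drivers and go from an admissible pair to a settled one. In the second we let the process run until somebody discovers a better route. This may take a time exponential in $\beta$, which is too long for the choices to be prescribed.

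\begin{lemma}\label{Lforce}
Let $(s,x_m)$ be admissible. There exist $\Delta\in[0,\Psi(s,x_m)]$ and a sequence of $O(\eta^{-3}/\alpha)$ profiles which is played from day $m$ on with probability at least
$$\exp\big(-(32\kappa N\Delta+\eta^2)\beta/\alpha\big),$$
and which leads to a settled pair $(s',x')$ with $\Psi(s',x')\le\Psi(s,x_m)-\Delta+\zeta$.
\end{lemma}

\begin{proof}
We build a plan $\sigma$ in three parts, and write $x(t)$ for the solution of \eqref{flow} with $x(0)=x_m$.

Let $y$ be obtained from $x_m$ by lowering each $x_m^{is^i}$ to $\min_rx_m^{ir}$, so that $\Psi(s,y)=\Psi(s,x_m)$. The first part is the plan of Lemma \ref{Lplan} for $(s,y)$, which also defines $s'$ and $\Delta$. Along it $y(t)\le x(t)\le y(t)+3\zeta$ in every coordinate, so its resistance from $x_m$ is at most $8N\Delta+4N\zeta\eta^{-3}$. At its end we have $x^{ir}\ge c^i(s')-\zeta$ for all $i$ and $r$, and $x^{is'^i}\le c^i(s')+4\zeta$. Also $\Psi(s',x)\le\Psi(s,x_m)-\Delta$, by Lemma \ref{Lpsi}(a).

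In the second part we take in turn each pair $(i,r)$ such that $r$ is worse for $i$ at $s'$. Driver $i$ uses $r$ for a time $6\zeta/g$ while the others follow $s'$. Afterwards
$$x^{ir}-c^i(s')\ge-\zeta+(1-e^{-6\zeta/g})g\ge2\zeta .$$
Since $x^{ir}$ has moved towards $c^{ir}(s')$, Lemma \ref{Lpsi}(a) shows that $\Psi(s',x)$ has not increased. This part lasts $O(\zeta)$. Hence its resistance is $O(\zeta)$, and it changes the estimates $x^{is'^i}$ by $O(\zeta)$.

In the third part $s'$ is played for a time $T_0$. The resistance is $O(\zeta T_0)$, and at the end $|x^{is'^i}-c^i(s')|\le\delta$. The whole plan has $O(\eta^{-2})$ pieces, duration $T=O(\eta^{-3})$ and resistance at most $8N\Delta+O(\eta^6)$.

To pass to discrete time, let $t_m=0$ and $t_{n+1}=t_n-\ln(1-\alpha_n)$, so that $\alpha/2\le t_{n+1}-t_n\le2\alpha$. We prescribe the profile $\sigma(t_n)$ on each day with $t_n<T$. One step of \eqref{proc} is exactly the flow \eqref{flow} of this profile over $[t_n,t_{n+1}]$. So the process follows a plan that differs from $\sigma$ on a set of times of measure $O(\alpha\eta^{-2})$. The distance between two solutions of \eqref{flow} does not increase while their plans agree, and every solution has speed at most $1$. Consequently $x_n$ is within $O(\alpha\eta^{-2})\le\delta$ of $x(t)$ for $t\in[t_n,t_{n+1}]\cap[0,T]$, and the final state $x'$ is within $\delta$ of $x(T)$. It follows that $(s',x')$ is settled, and Lemma \ref{Lpsi}(a) gives the bound on $\Psi$. It also follows that
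$$\frac\alpha2\sum_n\sum_ie^i(\sigma(t_n),x_n)\le8N\Delta+O(\eta^6)+O(\delta T)+O(\alpha\eta^{-2})=8N\Delta+O(\eta^6).$$
By \eqref{lower}, minus the logarithm of the probability of the prescribed sequence is at most
$$\big(32\kappa N\Delta+O(\eta^6)\big)\beta/\alpha+O(\eta^{-3}/\alpha).$$
Since $\beta\ge\zeta^{-4}$, the error terms add up to less than $\eta^2\beta/\alpha$.
\end{proof}

\begin{lemma}\label{Lwait}
Let $(s,x_m)$ be settled and let $H_0=\lceil2M\alpha^{-1}e^{2\kappa\beta}\ln(4K/\delta)\rceil$. With probability at least $\frac12$, one of the following occurs within $H_0$ days: the process visits $B_\eps$, or it visits a state $x'$ which belongs to an admissible pair $(s',x')$ with
$$\Psi(s',x')\le\Psi(s,x_m)-\eta^2/4+\zeta.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lquiet} with $\gamma=\zeta/2$, $\delta=\zeta^2$ and $m'=m+H_0$. Its hypotheses follow from \eqref{hyp}. By \eqref{small} we have $\ln H_0=O(\zeta^4\beta/\alpha)$, so the exceptional probability is at most $KH_0\exp(-\frac{\zeta^3\beta}{16\alpha})\le\frac14$. Each route is chosen on each day with probability at least $e^{-2\kappa\beta}/M$, and so
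$$\mathbb{E}[q^{ir}_{m'}]\le\Big(1-\frac{\alpha e^{-2\kappa\beta}}{2M}\Big)^{H_0}\le\frac{\delta}{4K}.$$
By Markov's inequality, there is thus an event of probability at least $\frac12$ on which the conclusion of Lemma \ref{Lquiet} holds and $q^{ir}_{m'}\le\delta$ for all $i,r$. We work on this event.

Let $\tau'$ be the first day $n\ge m$ on which some driver $i$ has a better route $b$ with $x^{ib}_n<c^i(s)+\zeta$. On the days $n\le\min\{\tau,m'\}$, inequality \eqref{track} together with (S1) and (S2) gives, for every driver $j$,
\begin{equation}\label{during}
|x^{js^j}_n-c^j(s)|\le3\delta,\qquad x^{jr}_n\ge c^j(s)+\zeta-\delta\quad\mbox{for all worse routes }r.
\end{equation}
If moreover $n<\tau'$, then $s$ is $(\zeta-4\delta)$-preferred at $x_n$, so that $n\ne\tau$. Therefore \eqref{track} and \eqref{during} hold for all $n\le\min\{\tau',m'\}$.

If $\tau'>m'$, then \eqref{track} gives $\|x_{m'}-c(s)\|\le2\delta$. By the definition of $\tau'$, nobody can then have a better route. So $s\in\NE$ and $x_{m'}\in B_\eps$.

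If $\tau'\le m'$, let $x'=x_{\tau'}$ and let $s'$ be obtained from $s$ by moving a driver $i$ to a route $b$ as in the definition of $\tau'$. We claim that for all $j$ and all $r\ne s^j$
\begin{equation}\label{last}
x'^{jr}\ge\min\{x^{jr}_m,c^{jr}(s)\}-\delta\qquad\mbox{and}\qquad x'^{jr}\ge\min\{x^{jr}_m,c^j(s)\}.
\end{equation}
The first bound follows from \eqref{track}. The second is trivial if $\tau'=m$. Otherwise the estimate was at least $c^j(s)+\zeta-\delta$ on the previous day, and it has changed by at most $\alpha$.

By \eqref{last} and Lemma \ref{Lpsi}(a) we have $\Psi(s,x')\le\Psi(s,x_m)+\zeta$. Since $x'^{is^i}\ge c^i(s)-3\delta\ge c^{ib}(s)$, Lemma \ref{Lpsi}(b) shows that the move lowers $\Psi$ by at least $\eta^2/4$. Finally, $x'^{js'^j}\le c^j(s)+\zeta$ for every driver $j$, while all her estimates are at least $c^j(s)-2\zeta$ by \eqref{during}, \eqref{last} and (S3). Hence $(s',x')$ is admissible.
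\end{proof}

\subsection{The time needed to reach an equilibrium}

In each round the improbability of the prescribed choices is paid for by a decrease of $\Psi$. As the whole range of $\Psi$ is at most $\eps^2$, the rounds can be chained.

\begin{theorem}\label{Thit}
Let $p=4\cdot3^{K+2}$. There is $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $\alpha\le\eps^p$ and $\beta\ge\eps^{-p}$, and let $H\ge\exp(\eps\beta/\alpha)$ be an integer. Assume that $\alpha/2\le\alpha_n\le\alpha$ and $\beta\le\beta_n\le2\beta$ for $m\le n\le m+H$. Then, for every $x_m\in X$, the process visits $B_\eps$ between days $m$ and $m+H$ with probability at least $1-\exp(-\sqrt H)$.
\end{theorem}

\begin{proof}
Since $\zeta^4=\eps^p$, the conditions \eqref{hyp} hold. Let $Q=32\kappa N\beta/\alpha$. Starting from an admissible pair $(s,x)$, apply Lemma \ref{Lforce} and then Lemma \ref{Lwait}. With probability at least
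$$\tfrac12\exp\big(-Q\Delta-\eta^2\beta/\alpha\big)\ge\exp\big(-Q(\Delta+\eta^2/8)\big),$$
this round ends either in $B_\eps$, or at an admissible pair whose potential is at most $\Psi(s,x)-\Delta-\eta^2/8$. Recall also that $0\le\Delta\le\Psi(s,x)$. By the Markov property and induction on $j$, if $\Psi(s,x)<j\eta^2/8$ then $B_\eps$ is visited within $j$ rounds with probability at least
$$\exp\big(-Q(\Psi(s,x)+\eta^2/8)\big).$$

Every state forms an admissible pair with a profile of smallest estimates, and $\Psi\le\eps^2$. So from any state $B_\eps$ is visited with probability at least $P_1=\exp(-2Q\eps^2)$ within
$$H_1=O(\eta^{-2})\big(H_0+\eta^{-3}/\alpha\big)$$
days. By \eqref{small}, $\ln H_1=O(\zeta^4\beta/\alpha)$. For small $\eps$ this gives
$$2H_1/P_1\le\exp\big(O(\eps^2)\beta/\alpha\big)\le\sqrt H.$$
The $H$ days contain at least $H/(2H_1)$ consecutive blocks of $H_1$ days. The probability of missing $B_\eps$ in all of them is at most $\exp(-P_1H/(2H_1))\le\exp(-\sqrt H)$.
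\end{proof}

\section{Convergence of the learning process}\label{sec5}

We now combine Theorem \ref{Thit} with Proposition \ref{Pstay}. The theorems below hold for every traffic game without ties and every initial state $x_0\in X$. Given $\rho\in(0,g/4]$ we write
\begin{equation}\label{chi}
\chi=g\rho/32,\qquad\eps=\min\{\eps_0,\chi/4\},
\end{equation}
so that $B_\eps\subseteq B_{\rho/2}$.

\subsection{Constant steps}

A constant step describes drivers who discount the past at a fixed rate. They never stop experimenting, and the relevant question is where the process spends its time.

\begin{theorem}\label{Tconst}
For every $\rho\in(0,g/4]$ there are $\bar\alpha>0$ and $\bar\beta<\infty$ such that the following holds whenever $\alpha_n\equiv\alpha\le\bar\alpha$ and $\beta_n\equiv\beta\ge\bar\beta$. Let $\omega=\exp(-\frac{g\rho\beta}{64\alpha})$. Then $\mathbb{P}(x_n\notin B_\rho)\le\omega$ for all $n\ge1/\omega$, and almost surely
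$$\limsup_{n\to\infty}\ \frac1n\,\#\{l<n:x_l\notin B_\rho\}\le\omega .$$
\end{theorem}

\begin{proof}
Let $H=\lceil\exp(\eps\beta/\alpha)\rceil$. If $x_{m+H}\notin B_\rho$, then between days $m$ and $m+H$ the process either missed $B_\eps$, or visited it and afterwards left $B_\rho$. By Theorem \ref{Thit} and Proposition \ref{Pstay}, the conditional probability of this event given $x_0,\ldots,x_m$ is at most
$$\exp(-\sqrt H)+KHe^{-\chi\beta/\alpha}.$$
When $\beta/\alpha$ is large this is at most $\omega=e^{-\chi\beta/(2\alpha)}$, and also $H\le1/\omega$. This proves the first claim. The second follows from the strong law for bounded martingale differences, applied along each residue class modulo $H$.
\end{proof}

On a day with $x_n\in B_\rho$, the loads actually observed are the equilibrium loads $u^r_*$ with probability at least $1-Ke^{-\beta g/2}$.

\subsection{Square summable steps}

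The setting of \cite{cms,dc} has fixed Logit parameters and steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. If the steps decay over a long time scale, they pass slowly through a range in which an equilibrium is easy to find and hard to leave.

\begin{theorem}\label{Trm}
There is $\bar\beta<\infty$ with the following property. Let $\beta_n\equiv\beta\ge\bar\beta$ and $\alpha_n=(1+n/n_0)^{-\nu}$ with $\frac12<\nu\le1$. If the integer $n_0$ is large enough in terms of $\beta$ and $\nu$, then
$$\mathbb{P}\big(x_n\to x_\beta(s)\mbox{ for some }s\in\NE\big)\ge1-1/n_0 .$$
\end{theorem}

\begin{proof}
Take $\rho=g/4$ in \eqref{chi}. Choose $\bar\beta\ge\eps^{-p}$ large enough for Theorem \ref{Trest}(a) and Proposition \ref{Pstay}. Let $m$ be the first day with $\chi\beta/\alpha_m\ge3\ln n_0$, and set $\alpha=\alpha_m$ and $H=n_0$. Then $\alpha\to0$ as $n_0\to\infty$, and $\alpha_{m+H}\ge\alpha/2$. Since $1/\alpha_n$ grows by at most $1$ per day, for large $n_0$ we have
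$$\exp(\eps\beta/\alpha)\le n_0^{3/4}e^{\eps\beta}\le H.$$
By Theorem \ref{Thit}, the process visits some $B_\eps(s)$ with $s\in\NE$ on or after day $m$, except with probability $\exp(-\sqrt{n_0})$. By Proposition \ref{Pstay} it then stays in $B_{g/4}(s)$ forever, except with probability
$$K\sum_{n\ge m}e^{-\chi\beta/\alpha_n}\le Kn_0^{-5/2}\sum_{n\ge0}e^{-\chi\beta(1+n/n_0)^\nu/6}=O(n_0^{-3/2}).$$
When it does stay, its limit set is almost surely a nonempty compact invariant subset of $B_{g/4}(s)$. By Theorem \ref{Trest}(a) this set is $\{x_\beta(s)\}$.
\end{proof}

\subsection{Logarithmic schedules}

With logarithmic steps the process eventually stays near one equilibrium with probability one. If in addition the Logit parameters increase, the limit is an exact equilibrium and the schedule can be chosen without knowing the game.

\begin{theorem}\label{Tlog}
The following statements hold.
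\begin{itemize}
\item[(a)] Let $\rho\in(0,g/4]$, let $\beta_n\equiv\beta$ be large enough in terms of $\rho$, and let $\alpha_n=\min\{1,\frac{g\rho\beta}{64\ln(n+2)}\}$. Then almost surely there is $s\in\NE$ such that $x_n\in B_\rho(s)$ for all large $n$.
\item[(b)] Let
$$\alpha_n=\frac1{\sqrt{\ln(n+3)}},\qquad\beta_n=\sqrt{\ln(n+3)}\;\ln\ln(n+3).$$
Then almost surely there is $s\in\NE$ such that $x_n\to c(s)$ and $\pi^{is^i}_n\to1$ for every driver $i$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\rho\in(0,g/4]$. For large $m$ we apply Theorem \ref{Thit} with $\alpha=\alpha_m$, $\beta=\beta_m$ and $H=m$. In both cases the parameters change by a factor less than $2$ between days $m$ and $2m$. In case (a) we take $\eps$ from \eqref{chi}, which gives $\exp(\eps\beta/\alpha)\le\sqrt{m+2}\le H$. In case (b) we take $\eps=\alpha^{1/p}$, which tends to $0$. Then $\beta\ge\eps^{-p}$ and
$$\eps\beta/\alpha=(\ln(m+3))^{1-1/(2p)}\ln\ln(m+3)\le\ln H .$$
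In both cases the series $\sum_ne^{-\chi\beta_n/\alpha_n}$ converges. By Theorem \ref{Thit} and Proposition \ref{Pstay}, the process eventually remains in a single set $B_\rho(s)$ with $s\in\NE$, except with probability
$$\exp(-\sqrt m)+K\sum_{n\ge m}e^{-\chi\beta_n/\alpha_n}.$$
Letting $m\to\infty$ we see that this happens almost surely, which proves (a). In case (b) it happens for every $\rho$ in a sequence tending to $0$. The equilibrium $s$ is the same for all of them, because the sets $B_{g/4}(s)$ are disjoint. Hence $x_n\to c(s)$, and $\pi_n^{is^i}\to1$ since $\beta_n\to\infty$.
\end{proof}

\subsection{Restricted routes and common interest games}

The process \eqref{logit}--\eqref{proc} makes sense in any finite game, with $c^{ir}(s)$ the cost to player $i$ of action $r$ against $s$. The arguments above apply whenever costs against a pure profile are never tied and Lemma \ref{Lstruct} holds for some choice of $A_k$ and $V_k$.

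\begin{theorem}\label{Text}
Theorem \ref{Trest}(a) and Theorems \ref{Thit}--\ref{Tlog} remain valid for
\begin{itemize}
\item[(a)] traffic games without ties in which each driver $i$ is restricted to a set $R_i\subseteq R$ of at least two routes;
\item[(b)] finite games in which each player has at least two actions and all the players incur a common cost $U(s)\in[0,1]$, with pairwise distinct values.
\end{itemize}
In (b), $K$ is the number of profiles, $\lambda_1<\cdots<\lambda_K$ are the values of $U$, and $M$ is the largest number of actions.
\end{theorem}

\begin{proof}
Apart from Lemma \ref{Lstruct}, the proofs of these theorems use only the following facts: all costs are among the $\lambda_k$, two actions of a player never have the same cost against a pure profile, and there are at most $K$ pairs $(i,r)$. These facts hold in both classes. In case (a) the proof of Lemma \ref{Lstruct} is unchanged, with $r$ ranging over $R_i$.

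In case (b), let $A_k(s)$ consist of all the pairs $(i,r)$ with $r\ne s^i$ if $U(s)\ge\lambda_k$, and let it be empty otherwise. Let $V_k(s)=\one_{\{U(s)>\lambda_k\}}$. Part (a) of Lemma \ref{Lstruct} holds because $c^i=U$. Part (b) holds because $U(s)=\lambda_k$ and $U(s')=\lambda_l$ are both at least $\lambda_\mu$, and exactly one of them equals $\lambda_\mu$. In part (c), the first move of the sequence has exit cost $\lambda_k$.
\end{proof}

\section{Summary and future work}

We have shown that on parallel routes without ties, drivers who observe only their own travel times and follow the Logit procedure of \cite{cms} learn a pure Nash equilibrium. This holds for any number of drivers and routes, provided that the Logit parameters are large and comparable and that the steps follow one of the schedules of \S\ref{sec5}. The main tool was the potential \eqref{psi}, which shows that an equilibrium is much easier to reach than to leave.

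The results are asymptotic. The thresholds given by the proof are doubly exponential in $NM$, and the bound on the hitting time is very large. We have not tried to optimize them, and it would be useful to know whether polynomial thresholds suffice.

For square summable steps we obtain a probability that tends to one, but not probability one. Theorem \ref{Trest} excludes other stable rest points for large $\beta$, but it does not exclude attracting cycles of \eqref{mf}. Our results show only that slowly decreasing steps let the process escape from them.

Two extensions remain open. With ties, an indifferent driver may keep switching routes during the long waiting phase, so that Lemma \ref{Lwait} no longer applies. On a general network, where routes share links, Lemma \ref{Lstruct} has no evident analogue, and we do not know on which networks the conclusions hold.

\end{document}
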